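# Logical Evaluation Revisited: Short Proofs of Soundness, Termination and a Corrected Completeness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the guarantees of *Proof by Logical Evaluation* (PLE), the proof search of Vazou et al. for reflected functions. Soundness and termination are proved under the original hypotheses: the functions are total and, for termination, the environment is inhabited or inconsistent. Termination follows from a count: PLE unfolds no more calls than one concrete run executes. The completeness theorem cannot be proved as printed, because it is false. Over linear arithmetic with uninterpreted functions, no algorithm has all three guarantees. We prove a corrected theorem, valid for any background theory and for higher-order programs: PLE proves every goal that has an equational proof, provided its hypotheses mention the goal's two sides and any calls that the proof *invents*. In the first-order fragment of uninterpreted equations and disequations, no call is ever invented.

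## 1 Introduction

An SMT solver knows nothing about a recursive function until someone instantiates its definition. A verifier that instantiates too little misses proofs, and one that instantiates too much never stops. Vazou et al. [1] resolve this tension with PLE, which unfolds a call only when the solver can tell which branch the call takes. Their main result says that PLE is sound, complete for equational proofs, and terminating (Theorems 6.2, 6.10 and 6.16 of [1]).

Their completeness argument uses seven lemmas to track the depth at which each term is uncovered. Their termination argument turns an infinite chain of environments into an infinite symbolic trace, and that trace into a diverging execution. We show that neither construction is needed, and make three contributions.

**1. Completeness by Closure.** We ignore the order in which PLE derives facts and use only that their union is closed under unfolding. One lemma and an induction along the equational proof then give completeness, provided the input mentions the goal's sides and the calls that the proof invents. For first-order uninterpreted equations and disequations there are no invented calls (§3.2).

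**2. Termination by Counting.** We fix one assignment that satisfies the hypotheses and charge every unfolding to a call in the resulting run of the total functions. This gives termination at its original strength, together with an explicit bound (§3.3). The same run gives soundness (§3.1).

**3. Limits of Completeness.** Our completeness theorem is weaker than Theorem 6.10 as printed, and it has to be. We give a counterexample for each of its provisos. We also show that, over linear arithmetic with uninterpreted functions, no sound and terminating algorithm is complete for the printed proof rules (§4).

The proofs use no lemma of [1].

## 2 Overview

We illustrate both arguments on the guarded definition

$$\mathit{fib}(n)=\langle\, n\le 1\Rightarrow n,\quad n>1\Rightarrow \mathit{fib}(n-1)+\mathit{fib}(n-2)\,\rangle .$$

**Following a Proof.** A proof of $\mathit{fib}(3)=2$ may pass to $\mathit{fib}(2)+\mathit{fib}(1)$ and then unfold $\mathit{fib}(2)$. PLE never sees this call, but it does see $\mathit{fib}(3-1)$, which has the same guard and the same unfolding up to provable equality. Our invariant is that every call in the proof has such a counterpart. The invariant can break only if the proof introduces an unrelated call, for example by adding $\mathit{fib}(7)-\mathit{fib}(7)$.

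**Following a Run.** Given the hypothesis $y>2$ and the call $\mathit{fib}(y)$, PLE unfolds $\mathit{fib}(y)$ and $\mathit{fib}(y-1)$. Any guard it proves is true when $y=3$, so each unfolding mirrors a call in the execution of $\mathit{fib}(3)$. That execution makes five calls, so PLE could not have made more than five unfoldings.

## 3 Proof by Logical Evaluation

We recall the algorithm and prove it sound (§3.1), and then turn to completeness (§3.2) and termination (§3.3).

### 3.1 Algorithm

**Terms.** Terms are sorted. They are built from variables, reflected function symbols, binary application, and fully applied primitives such as arithmetic, connectives, equality, constructors and selectors. Formulas are Boolean terms. Following [1], conditionals have been hoisted into guards and $\lambda$-abstractions have been named, so terms contain neither.

A fixed environment $\Psi$ gives each reflected symbol $f$ an arity $n\ge1$ and a definition $\lambda\bar x.\langle p_i\Rightarrow b_i\rangle_i$, with finitely many mutually exclusive guards $p_i$. (A constant can take a dummy argument.) We write $u[\bar s]$ for $u$ with $\bar s$ substituted for $\bar x$.

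The iterated application $f(s_1,\dots,s_k)$ is a *call* if $k=n$, and is *partial* if $0\le k<n$. A call is *in* a term or a set of terms if it occurs there as a subterm.

**Validity.** We write $A\vdash q$ if some finite subset of $A$ implies $q$ in the solver's theory, where application and the reflected symbols are uninterpreted. The solver decides this for finite $A$. The set $A$ is *inconsistent* if $A\vdash\mathit{false}$.

**Unfolding.** Define

$$
\begin{aligned}
\mathsf{Inst}(A,B)&=\{\,f(\bar s)=b_i[\bar s]\ \mid\ f(\bar s)\text{ is a call in }B\text{ and }A\vdash p_i[\bar s]\,\},\\
\mathsf{Unfold}(A)&=A\cup\mathsf{Inst}(A,A).
\end{aligned}
$$

A *query* consists of a finite set $\Phi$ of hypotheses and a goal $p$. It determines the sets

$$\Phi_0=\Phi\cup\mathsf{Inst}(\Phi,\{p\}),\qquad \Phi_{k+1}=\mathsf{Unfold}(\Phi_k),\qquad \Phi_\infty=\bigcup_k\Phi_k .$$

The algorithm $\mathsf{PLE}(\Psi,\Phi,p)$ of [1] examines $k=0,1,\dots$ in turn. It returns *true* if $\Phi_k\vdash p$. Otherwise it returns *false* if $\Phi_{k+1}=\Phi_k$, and continues if not.

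**Semantics.** Let $\theta$ assign values to variables. Since reflected functions are total, we may evaluate by value, as the termination proof in [1] does. Operands are evaluated first. Once a reflected function has all its arguments, it selects the guard that evaluates to true and evaluates the corresponding body. A term *evaluates* if this process returns a value, in which case all its subterms evaluate too.

The values, up to the language's equality (extensional on functions), form a structure $M_\theta$. Primitives and application have their actual meaning in it, and undefined results are fixed arbitrarily. The solver's theory describes only the primitives, so $M_\theta$ is one of its models. A term that evaluates denotes its value in $M_\theta$.

We say that $\theta$ *inhabits* the query if every formula of $\Phi$ evaluates to true and $p$ evaluates. The query is *transparent* if it is inhabited or $\Phi$ is inconsistent. In [1], $\Phi$ collects the refinements of a type environment $\Gamma$. By totality, every closing substitution of $\Gamma$ inhabits the query, so the transparent environments of [1] yield transparent queries.

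**Soundness.** One observation links the algorithm to the semantics: PLE picks the branch that the concrete run picks.

**Lemma 3.1 (Replay).** *Let $\theta$ inhabit the query. If the construction of $\Phi_\infty$ generates the instance $f(\bar s)=b_i[\bar s]$, then $f(\bar s)$ evaluates under $\theta$ by branch $i$. Moreover, every formula of $\Phi_\infty$ evaluates to true.*

*Proof.* We use induction on the round. The instance belongs to some $\mathsf{Inst}(A,B)$ where the formulas of $A$ evaluate to true and those of $B$ evaluate. Since $M_\theta\models A$, the guard $p_i[\bar s]$ holds in $M_\theta$. The call $f(\bar s)$ is in $B$, so it evaluates. The guard it selects also holds in $M_\theta$, so by exclusivity that guard is $p_i$. Hence $f(\bar s)$ and $b_i[\bar s]$ evaluate to the same value. ∎

**Theorem 3.2 (Soundness).** *If $\mathsf{PLE}(\Psi,\Phi,p)$ returns true, then $p$ evaluates to true under every $\theta$ that inhabits the query.*

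*Proof.* We have $\Phi_k\vdash p$ for some $k$, and $M_\theta\models\Phi_k$ by Lemma 3.1. So $p$ holds in $M_\theta$, where it denotes its value. ∎

### 3.2 Completeness

This subsection needs neither totality nor transparency.

**Equational Proofs.** The transitivity rule of [1] permits a *step* $t\to t'$ when

$$\mathsf{Unfold}(\Phi\cup\{v=t\})\vdash v=t'$$

for a fresh variable $v$. The sets $\Phi\cup\{v=t\}$ and $\Phi\cup\{t=t\}$ have the same calls and the same $v$-free consequences, so they generate the same instances. Eliminating $v$, we get

$$t\to t'\quad\text{iff}\quad U(t)\vdash t=t',\qquad\text{where } U(t)=\mathsf{Unfold}(\Phi\cup\{t=t\}).$$

Let $\bowtie$ be a relation such as $=$ or $<$. An *equational proof* of $t_1\bowtie t_2$ is a pair of possibly empty chains $t_1\to\dots\to t_1'$ and $t_2\to\dots\to t_2'$ such that $\Phi\vdash t_1'\bowtie t_2'$. These are exactly the derivations of [1].

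**Known Calls.** We match calls by comparing their arguments. Write $s\approx_A s'$ if $s'$ is obtained from $s$ by finitely many replacements of a subterm $r$ by a term $r'$, where $A\vdash r=r'$ and neither $r$ nor $r'$ is partial. This relation is a congruence. It implies $A\vdash s=s'$, and for non-partial $s$ and $s'$ it is the same as $A\vdash s=s'$.

Every prefix of a partial term is partial, so a replacement in such a term takes place inside an argument. This gives:

$(\ast)$ If $g(\bar r)$ is partial and $g(\bar r)\approx_A s'$, then $s'$ has the form $g(\bar r')$ with $\bar r\approx_A\bar r'$.

A set $A$ *knows* the call $f(\bar s)$ if some call $f(\bar s')$ in $A$ has $\bar s\approx_A\bar s'$. A step $t\to t'$ *invents* the calls in $t'$ that $U(t)$ does not know, except that it invents nothing if $U(t)$ is inconsistent. For example, $\mathit{fib}(3)\to\mathit{fib}(2)+\mathit{fib}(1)$ invents nothing.

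**Closed Sets.** Say that $E$ *subsumes* $A$ if $E$ entails every formula of $A$ and knows every call in $A$. If $E$ is closed under unfolding, then unfolding $A$ preserves this relation.

**Lemma 3.3 (Closure).** *If $\mathsf{Unfold}(E)=E$ and $E$ subsumes $A$, then $E$ subsumes $\mathsf{Unfold}(A)$.*

*Proof.* Take an instance $f(\bar s)=b_i[\bar s]$ with $f(\bar s)$ in $A$ and $A\vdash p_i[\bar s]$. Choose a call $f(\bar s')$ in $E$ with $\bar s\approx_E\bar s'$. Then $E\vdash p_i[\bar s']$, so the equation $f(\bar s')=b_i[\bar s']$ belongs to $E$. Hence $E\vdash f(\bar s)=b_i[\bar s]$.

Now consider a call in this instance. If it lies within $f(\bar s)$, it is in $A$, so $E$ knows it. Otherwise it is $(u_1\,u_2)[\bar s]$ for an application $u_1\,u_2$ in $b_i$, and $u_1[\bar s]$ is partial. By congruence, $u_j[\bar s]\approx_E u_j[\bar s']$ for $j=1,2$. By $(\ast)$, the term $(u_1\,u_2)[\bar s']$ is a call to the same function with $\approx_E$-related arguments. It occurs in $b_i[\bar s']$, and hence in $E$. ∎

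**Completeness of PLE.** We apply the lemma once per step of the equational proof. To mention a term $h$ to PLE, we add the tautology $h=h$ to its hypotheses.

**Theorem 3.4 (Completeness).** *Suppose $t_1\bowtie t_2$ has an equational proof from $\Phi$. Let $H$ consist of $t_1$, $t_2$ and the calls, if any, that its steps invent. Then*

$$\mathsf{PLE}\big(\Psi,\ \Phi\cup\{h=h\mid h\in H\},\ t_1\bowtie t_2\big)=\mathit{true}.$$

*Proof.* Let $E$ be the set $\Phi_\infty$ of this query. A call in $E$ and the finitely many premises that prove its guard all occur in a single $\Phi_k$, so $\mathsf{Unfold}(E)=E$.

It suffices to show $E\vdash t_1\bowtie t_2$. For then some $\Phi_k$ proves the goal, and PLE cannot return false earlier, since $\Phi_{j+1}=\Phi_j$ forces $\Phi_j=E$. In particular, we may assume that $E$ is consistent.

Let $t\to t'$ be a step of the proof, and suppose that $E$ knows every call in $t$. Then $E$ subsumes $\Phi\cup\{t=t\}$, so it subsumes $U(t)$ by Lemma 3.3. It follows that $E\vdash t=t'$, that $U(t)$ is consistent, and that $\approx_{U(t)}$ is contained in $\approx_E$. By transitivity, $E$ knows every call that $U(t)$ knows. The other calls in $t'$ belong to $H$ and so are in $E$. Thus $E$ knows every call in $t'$.

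Both $t_1$ and $t_2$ occur in $E$. Induction along the two chains therefore gives $E\vdash t_1=t_1'$ and $E\vdash t_2=t_2'$. Since $\Phi\vdash t_1'\bowtie t_2'$, we conclude that $E\vdash t_1\bowtie t_2$. ∎

**Congruence Closure.** The Congruence Lemma of [1] (Lemma 6.6) asserts, in effect, that steps never invent calls. Its proof inspects only the links made by congruence closure, and in that setting the assertion is correct.

Call a term *pure* if it is built from variables by fully applying reflected or other uninterpreted symbols, with all variables, arguments and results of uninterpreted base sorts. Appendix A proves the following by sending every unknown term to one extra element of a model.

**Lemma 3.5 (No Invention).** *Suppose $\Phi$ consists of equations and disequations between pure terms, and the bodies in $\Psi$ are pure. The guards may be arbitrary. Then no step between pure terms invents a call.*

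In this fragment, then, Theorem 3.4 applies to every equational proof with $H=\{t_1,t_2\}$.

### 3.3 PLE Terminates

**Cost.** Fix an inhabitant $\theta$, and let $c=f(\bar s)$ be a call that evaluates. Let $\bar w$ be the values of $\bar s$. The *cost* $|c|$ is the number of calls to reflected functions executed while evaluating $f(\bar w)$, including the first. The work of evaluating $\bar s$ is not counted.

Let $N_\theta$ be the sum of the costs of the distinct calls in $\Phi\cup\{p\}$. This is at most the number of calls executed when $\Phi$ and $p$ are evaluated once. We use it as a budget from which every unfolding spends at least one unit.

**Theorem 3.6 (Termination).** *PLE terminates on every transparent query. If $\theta$ inhabits the query, then $\Phi_\infty\setminus\Phi$ has at most $N_\theta$ elements.*

*Proof.* If $\Phi$ is inconsistent, then $\Phi_0\vdash p$ and PLE returns at once. So let $\theta$ be an inhabitant.

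Starting from $\Phi$, add the instances in $\Phi_\infty\setminus\Phi$ one at a time, in the order of their rounds. A call in $p$ or in the current set is *pending* if no instance for it has been added yet. The total cost of the pending calls starts at $N_\theta$ and is never negative. We show that every addition lowers it.

Suppose we add $c=b_i[\bar s]$, where $c$ is the call $f(\bar s)$. By Lemma 3.1, the run of $c$ takes branch $i$. So this is the only instance that $c$ ever receives: $c$ was pending, and now it is not.

The newly pending calls $c_1,\dots,c_m$ are in $b_i[\bar s]$ but not in $\bar s$, so they come from distinct application nodes of $b_i$. Since $b_i$ contains no conditional or $\lambda$, the run of $c$ performs all these applications, on the same argument values as $c_1,\dots,c_m$. These executions do not overlap, because each starts only after its operands have been evaluated. Hence

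$$|c|\ \ge\ 1+|c_1|+\dots+|c_m| ,$$

and the total falls by at least one.

There are therefore at most $N_\theta$ additions, and $\Phi_{k+1}=\Phi_k$ for some $k\le N_\theta$. ∎

Adding $t_1=t_1$ and $t_2=t_2$ to a query with goal $t_1\bowtie t_2$ changes neither its inhabitants nor its consistency. So the three guarantees hold together.

**Corollary 3.7.** *Let the query $(\Phi,\,t_1\bowtie t_2)$ be transparent. Then $\mathsf{PLE}(\Psi,\,\Phi\cup\{t_1=t_1,\ t_2=t_2\},\,t_1\bowtie t_2)$ terminates. It returns true if the goal has an equational proof that invents no call, and only if the goal is true under every inhabitant.*

## 4 Limits of Completeness

Theorem 6.10 of [1] is the statement of our Theorem 3.4 with $H$ replaced by the empty set. We now show why we depart from it. The three examples are inhabited queries over total functions, and use

$$\mathit{pred}(y)=\langle\, y>0\Rightarrow y-1,\quad y\le0\Rightarrow 0\,\rangle .$$

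**The Goal Must Be Mentioned.** With $\Phi=\emptyset$, the chain

$$\mathit{pred}(\mathit{pred}(2))\to\mathit{pred}(1)\to0$$

proves $\mathit{pred}(\mathit{pred}(2))=0$ and invents nothing. However, PLE instantiates the calls of the goal only once, when neither guard of the outer call is provable. Thus $\Phi_0=\Phi_1=\{\mathit{pred}(2)=2-1\}$, and PLE returns false. This defect is minor, since Lemma 6.9 of [1] already reasons as though the goal's left side occurred in the hypotheses.

**Invented Calls Must Be Mentioned.** Let $\Phi=\{0\le x,\ x\le1\}$, and consider

$$\mathit{pred}(x)\ \to\ \mathit{pred}(x)+\big(\mathit{pred}(0)-\mathit{pred}(0)\big)+\big(\mathit{pred}(1)-\mathit{pred}(1)\big)\ \to\ 0 .$$

The first step is arithmetic. The second unfolds $\mathit{pred}(0)$ and $\mathit{pred}(1)$, and the solver finishes because the integer $x$ is $0$ or $1$. So $\mathit{pred}(x)=0$ has an equational proof.

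Yet $\Phi$ proves neither $x>0$ nor $x\le0$. PLE generates no instance and returns false, whether or not the goal is mentioned. This refutes Theorem 6.10 of [1], and the first step refutes its Lemma 6.6.

**Partial Terms Must Be Matched by Their Heads.** Let $\mathit{ap}(k,y)=\langle \mathit{true}\Rightarrow k\ y\rangle$ and $\Phi=\{h=\mathit{pred}\}$, where $h$ is a variable. In the chain

$$\mathit{ap}(h,1)\to\mathit{ap}(\mathit{pred},1)\to\mathit{pred}(1)\to0,$$

each new call has arguments provably equal to those of a matching call in the preceding $U(t)$. Even with the goal mentioned, PLE derives only $\mathit{ap}(h,1)=h\ 1$ and fails, because $h\ 1$ is not a call. This is why $\approx_A$ does not replace partial terms.

**No Algorithm Has All Three Guarantees.** One might hope to keep the printed theorem by improving PLE. But invented calls let an equational proof perform a case analysis of any finite depth, which is enough to simulate a halting computation. Appendix A proves the following.

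**Theorem 4.1 (Impossibility).** *Let the theory be quantifier-free linear integer arithmetic with Booleans and uninterpreted functions. Consider inputs consisting of a total $\Psi$ and a goal $t=0$, with $\Phi=\emptyset$. No algorithm halts on all such inputs, accepts every goal that has an equational proof, and accepts only goals that are true under all assignments.*

## 5 Related Work

**Logical Evaluation.** The algorithm, the equational rules and the notion of transparency are due to Vazou et al. [1]. So are two ideas that we retain: matching calls up to provable equality, and observing that a provable guard is taken by every concrete run. We use these directly, without bounded unfoldings or symbolic traces. The bound in Theorem 3.6 is not stated in [1].

REST [2] uses PLE as an oracle within a rewriting procedure. PLEX [3] extends PLE with higher-order reasoning and is proved sound and terminating. Our results concern the published algorithm of [1], and make no claim about these extensions or the Liquid Haskell implementation.

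**Complete Unfolding.** Murali et al. [4] prove that unfolding followed by quantifier-free reasoning is complete for first-order validity under provably acyclic definitions, and that this validity problem is undecidable. Their procedure unfolds calls without first proving a guard, and need not terminate. Theorem 4.1 is a relative of their undecidability result, specific to the equational rules of [1].

**Proof Techniques.** Reasoning about a saturated set of instances is standard. Terms known modulo equality appear in the semantics of triggers of Dross et al. [5], and instantiation modulo equality underlies the decision procedures of Bansal et al. [6]. The model used for Lemma 3.5 is a version of the classical one for congruence closure [7, 8]. The proof of Theorem 3.6 is an application of the potential method [9].

## 6 Conclusions and Future Work

The guarantees of PLE rest on two facts. On an inhabited query, its unfoldings replay part of one finite run, which gives soundness and termination. Its limit is closed under unfolding, which gives completeness once the goal and any invented calls are mentioned. Theorem 4.1 shows that no terminating search can always supply those calls. It would be useful to identify fragments beyond that of Lemma 3.5 in which they are unnecessary or can be computed.

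## A Remaining Proofs

*Proof of Lemma 3.5.* Let $t\to t'$ be the step. We may assume that $A=U(t)$ is consistent. It consists of equations and disequations between pure terms. We treat variables as nullary symbols and reflected symbols as first-order ones. This is harmless, since a first-order structure extends to function sorts by taking full function spaces and actual application.

Let $S$ be the set of pure subterms of $A$, and let $[s]$ be the class of $s\in S$ under equality provable from $A$. Build a structure whose elements are these classes and one extra element $\bot$ at each uninterpreted base sort. Interpret each symbol $g$ by

$$g([s_1],\dots,[s_n])=[g(s_1,\dots,s_n)]\quad\text{whenever } g(s_1,\dots,s_n)\in S,$$

and by $\bot$ on all other arguments. This is well defined by congruence. The interpreted sorts keep their usual meaning.

Each $s\in S$ denotes $[s]$. So the structure satisfies the equations of $A$ and, by consistency, its disequations. As $A\vdash t=t'$, the term $t'$ denotes $[t]$.

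It remains to show, by induction on a pure term $r$, that if $r$ denotes a class $[s]$, then $A\vdash r=s$ and $A$ knows every call in $r$. Write $r=g(r_1,\dots,r_n)$. Since $r$ does not denote $\bot$, there is a term $g(s_1,\dots,s_n)\in[s]$ such that each $r_j$ denotes $[s_j]$. By induction, $A\vdash r_j=s_j$ and $A$ knows the calls in $r_j$. Hence $A\vdash r=s$. Pure terms are not partial, so $\bar r\approx_A\bar s$, and $A$ also knows $r$ if $r$ is a call. ∎

*Proof of Theorem 4.1.* We use one classical fact. No decidable set of deterministic two-counter machines contains all those that halt and accept from zero counters, and none of those that halt and reject. This is recursive inseparability [10], transferred by Minsky's simulation of Turing machines [11].

Given a machine, write its configurations as integer triples $\kappa=(q,m,n)$. Each transition $\tau$ has a quantifier-free linear test $G_\tau(\kappa)$ and a linear update $\mathit{next}_\tau(\kappa)$. The tests are mutually exclusive, and all fail in a halting state. For a Boolean $d$ and an integer $x$, define

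$$
\mathit{run}(d,x,\kappa)=\left\langle
\begin{array}{lcl}
\neg d\wedge G_\tau(\kappa)&\Rightarrow&\mathit{run}(x\le0,\ x-1,\ \mathit{next}_\tau(\kappa))\quad\text{for each }\tau\\
\neg d\wedge q=\mathit{reject}&\Rightarrow&1\\
\text{otherwise}&\Rightarrow&0
\end{array}\right\rangle
$$

where the last guard negates all the others. This function is total: $x$ decreases, and once $x\le0$ the next call returns. Let $\kappa_0,\kappa_1,\dots$ be the machine's computation. The goal is $t=0$, where $t$ is $\mathit{run}(\mathit{false},x,\kappa_0)$.

*Case: the machine rejects after $k$ steps.* At $x=k$, the evaluation of $t$ reaches $\mathit{run}(\mathit{false},0,\kappa_k)$ and returns $1$. So the goal is false under this assignment.

*Case: the machine accepts after $k$ steps.* For $d\in\{\mathit{true},\mathit{false}\}$ and $0\le j\le k$, let $c_{d,j}$ be the call $\mathit{run}(d,\,x-j,\,\kappa_j)$, with $\kappa_j$ written in numerals. We claim that

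$$t\ \to\ t+\sum_{d,j}(c_{d,j}-c_{d,j})\ \to\ 0$$

is a chain. The first step is arithmetic. In the second, every $c_{d,j}$ is unfolded, because the guards do not mention $x$. The instances give $c_{\mathit{true},j}=0$ for all $j$, and $c_{\mathit{false},k}=0$. For $j<k$ they give

$$c_{\mathit{false},j}=\mathit{run}(x-j\le0,\ x-j-1,\ \kappa_{j+1}).$$

In any model, the right side equals $c_{\mathit{true},j+1}$ or $c_{\mathit{false},j+1}$. By downward induction on $j$, all the $c_{d,j}$ are $0$, and hence so is $t=c_{\mathit{false},0}$. So the goal has an equational proof.

An algorithm with the three stated properties would therefore separate the accepting machines from the rejecting ones, which is impossible. ∎
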